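# On the mixing closure in fixed dimension: hardness in the plane and short certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixing closure of a polyhedron, which was defined and shown to be polyhedral by Dash and Günlük (2008). It lies between the integer hull and the MIR closure, and membership in either of these two sets can be tested in polynomial time when the dimension is fixed. We show that testing membership in the mixing closure is coNP-hard already for rational polygons with both variables integer. Consequently, one cannot optimize over the mixing closure of a polygon in polynomial time unless P = NP.

We also show that, for pure integer sets in any fixed dimension, the membership problem belongs to coNP. It is therefore coNP-complete in every fixed dimension $n\ge2$. This holds even though, for some polygons with at most ten edges, every violated mixing inequality has exponentially many terms.

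Finally, for pure integer sets in fixed dimension, we show that a violated mixing inequality can be found in polynomial time whenever the largest violation exceeds a fixed positive constant.

## 1 Introduction

The *mixing set* of Günlük and Pochet [13] is

$$S=\{(s,z)\in\mathbb R_+\times\mathbb Z^t \;:\; s+z_k\ge\beta_k \ \text{ for } k=1,\dots,t\},$$

where $0=\beta_0<\beta_1<\dots<\beta_t\le1$. Its points satisfy the *$t$-term mixing inequalities* of type I and type II,

$$s+\sum_{k=1}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t, \tag{1}$$

$$s+(1-\beta_t)z_1+\sum_{k=1}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t. \tag{2}$$

One can write such a pair for each nonempty subset of the $t$ constraints. The resulting inequalities, together with $s\ge0$, describe the convex hull of $S$ [13].

Dash and Günlük [7] carry these inequalities over to an arbitrary rational polyhedron $P$ by substituting affine functions of its variables for $s$ and $z$. The points of $P$ that satisfy all inequalities obtained in this way form the *mixing closure* $clo(P)$. They prove that $clo(P)$ is a polyhedron, and they model separation, for a given number of terms, as a quadratic mixed-integer program. The one-term inequalities of type I are the mixed-integer rounding (MIR) inequalities, or split cuts. Thus $clo(P)$ contains the integer hull of $P$ and is contained in its MIR closure.

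In this paper we ask how hard the mixing closure is when the number of variables is fixed. If the dimension is part of the input, separation is NP-hard for Gomory-Chvátal cuts [8] and for split cuts [5]. In fixed dimension this difficulty disappears. Bockmayr and Eisenbrand [4] compute the Gomory-Chvátal closure in polynomial time. Basu, Conforti, Di Summa and Jiang [2] show that the split closure of a polygon has polynomial size. Recently, Bhardwaj and Narayanan [3] gave a polynomial-time separation algorithm for the split closure in every fixed dimension. The integer hull is tractable as well, by Lenstra's algorithm [15]. We are not aware of any corresponding result for the mixing closure.

Our main result is that membership in the mixing closure of a pure integer set is coNP-complete in every fixed dimension $n\ge2$. The hard instances are polygons that lie in a fixed square and contain exactly two integer points. They have a growing number of edges and coefficients of exponential magnitude. The reduction turns the violation of a mixing inequality into a sum of periodic functions of one real parameter. In this respect it is close in spirit to the work of Eisenbrand and Hähnle [9] on lattice points in a translated polygon, which builds on the hardness of simultaneous Diophantine approximation [14].

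Membership in coNP also needs an argument, because a violated mixing inequality can have too many terms to list. For a pure integer set with $m$ constraints and integral data bounded by $\Delta$, Dash and Günlük [7, Section 4.1] bound the number of terms by $(2m\Delta)^{n+1}$. We show that $\Delta^{\Omega(1)}$ terms can be necessary even if $n=2$ and $m\le10$. Our certificate is a single vector, from which all the terms are recovered implicitly.

Below we recall the definition of the closure and the tools that we need. In Section 2 we describe the closure using translates of the integer lattice. Section 3 contains the hardness result and the lower bound on the number of terms. In Section 4 we give the short certificates, and an algorithm for separating inequalities with large violation.

### 1.1 Preliminaries

Throughout, $P=\{x\in\mathbb R^n: Ax\ge b\}$ is a nonempty rational polyhedron and all variables are required to be integral. We write $u^+=\max\{u,0\}$ and $\{u\}=u-\lfloor u\rfloor$, and $\|u\|$ denotes the distance from $u\in\mathbb R$ to the nearest integer. The unit vectors are $e_1,\dots,e_n$, and *size* means binary encoding length.

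As in [7], a matrix with rows $\lambda^1,\dots,\lambda^t$ is a *good mixing matrix* if each $\lambda^kA$ is integral and the numbers $\beta_k=\lambda^kb-\lceil\lambda^kb\rceil+1$ are strictly increasing. Given such a matrix, let $\nu_j=\max\{0,-\lambda_j^1,\dots,-\lambda_j^t\}$ and

$$s=\nu(Ax-b),\qquad z_k=\lambda^kAx-\lceil\lambda^kb\rceil+1. \tag{3}$$

Both $s$ and $s+z_k-\beta_k=(\nu+\lambda^k)(Ax-b)$ are nonnegative on $P$. The *mixing inequalities for $P$* are obtained by substituting (3) into (1) and (2). The *violation* of such an inequality at a point is its right-hand side minus its left-hand side.

We use the following known results.

1. If a linear function has a finite maximum over the integer points of a rational polyhedron, then the maximum is attained at a point whose size is polynomial in the size of the defining system. The bound does not depend on the function [16, Section 17.1].
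2. In fixed dimension, the number of points in a coordinate projection of the set of integer points of a rational polytope can be computed in polynomial time (Barvinok and Woods [1]).
3. Mixed-integer linear programs with a fixed number of integer variables can be solved in polynomial time [15].
4. For a class of polyhedra described by inequalities of polynomially bounded size, polynomial-time linear optimization implies polynomial-time separation [12, Chapter 6].

## 2 Mixing inequalities and lattice translates

The constraints $s+z_k\ge\beta_k$ in (3) are valid for $P$, and their normal vectors differ by integer vectors. We therefore group mixing inequalities by the *translate* $\Gamma=c+\mathbb Z^n$, $c\in\mathbb R^n$, that contains these normals.

Let $h(a)=\inf\{ax:x\in P\}$ and fix a point $\bar x\in P$. For a subset $C$ of a translate, define

$$F_C(\theta)=\sup_{a\in C}\big(\lfloor h(a)+\theta\rfloor-a\bar x\big),\qquad V(C)=\int_0^1F_C(\theta)\,d\theta .$$

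Both are $-\infty$ if $h$ is $-\infty$ on all of $C$. Otherwise $F_C$ is finite and nondecreasing, $F_C(\theta)\le\theta$, and $F_C(\theta+1)=F_C(\theta)+1$. The last property gives

$$V(C)=\int_0^1\big(F_C(\theta+\tau)-\tau\big)\,d\theta\qquad\text{for all }\tau\in\mathbb R. \tag{4}$$

Averaging over shifted roundings is a known way to handle the mixing set. It underlies the extended formulations in [6] and the Lovász-extension approach in [17]. We apply it to a whole translate at once.

**Theorem 2.1** *Let $\bar x\in P$.*

*(a) If a $t$-term mixing inequality has violation $\alpha$ at $\bar x$, then $V(C)\ge\alpha$ for some subset $C$ of a translate with $|C|\le t+1$.*

*(b) If $V(C)>0$ for a subset $C$ of a translate, then $\bar x$ violates a mixing inequality with at most $|C|$ terms.*

*In particular, $\bar x\in clo(P)$ if and only if $V(\Gamma)\le0$ for every translate $\Gamma$.*

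**Proof.** (a) Let $\bar s,\bar z$ be the values of (3) at $\bar x$, and put $\lambda^0=0$ and $\bar z_0=0$. Let $C$ consist of the vectors $a^k=(\nu+\lambda^k)A$ for $k=0,\dots,t$. As $h(a^k)\ge(\nu+\lambda^k)b$, the choice $\tau=-\nu b$ gives

$$F_C(\theta+\tau)-\tau\ \ge\ \lfloor\beta_k+\theta\rfloor-\bar z_k-\bar s\qquad(k=0,\dots,t).$$

For $k\ge1$, use the $k$th bound on the interval $[1-\beta_k,1-\beta_{k-1})$, where it equals $1-\bar z_k-\bar s$. On the remaining interval $[0,1-\beta_t)$, use $k=0$ for type I and $k=1$ for type II. These bounds integrate to $\alpha$, and (4) gives the claim.

(b) By monotone convergence we may assume that $C=\{a^1,\dots,a^t\}$ is finite, and we may discard vectors with $h(a^k)=-\infty$. By linear programming duality, there are $\mu^k\ge0$ with $\mu^kA=a^k$ and $\mu^kb=h(a^k)$. Set $\mu=\mu^1$ and $\lambda^k=\mu^k-\mu$. Then $\lambda^kA$ is integral. Define $\beta_k$ and $\bar z_k$ from $\lambda^k$ as in Section 1.1, and let $s'=\mu(A\bar x-b)\ge0$. With $\tau=-\mu b$ in (4), the assumption $V(C)>0$ reads

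$$s'<\int_0^1\max_k\big(\lfloor\beta_k+\theta\rfloor-\bar z_k\big)\,d\theta. \tag{5}$$

Among indices with the same $\beta_k$, keep one with the smallest $\bar z_k$. This does not change (5), so after renumbering the $\beta_k$ are strictly increasing.

Every $(s,z)\in S$ satisfies $\lfloor\beta_k+\theta\rfloor-z_k\le\lfloor s+\theta\rfloor$, and $\int_0^1\lfloor s+\theta\rfloor d\theta=s$. As the right-hand side of (5) is convex in $\bar z$, it follows that $(s',\bar z)\notin\operatorname{conv}(S)$. By [13], this point violates (1) or (2) for some subset of the indices. The corresponding rows $\lambda^k$ form a good mixing matrix. Its vector $\nu$ satisfies $\nu\le\mu$, because $\lambda^k\ge-\mu$. Hence $\bar s\le s'$, and $\bar x$ violates the mixing inequality generated by this matrix. ■

## 3 Mixing closure of polygons

We reduce from the maximum cut problem, which is NP-complete for unweighted graphs [10]. An instance is a graph $G$ with nodes $1,\dots,N$ and edge set $E$, together with an integer $K$ with $1\le K\le|E|$. The question is whether $mc(G)\ge K$, where $mc(G)$ is the largest number of edges in a cut.

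### 3.1 Encoding a cut by a real number

Let $B=100|E|$. For an edge $e=\{i,j\}$ with $i<j$, let $f_e=B^j-B^i$, and note that $f_e\ge9900$. Define

$$\Phi(\rho)=\sum_{e\in E}\|f_e\rho\|^2 .$$

**Lemma 3.1** *We have $\Phi(\rho)\le mc(G)/4$ for all $\rho\in\mathbb R$. Moreover, $\Phi(\rho)\ge mc(G)/4-0.01$ for some $\rho\in[0.3,0.31]$.*

**Proof.** Place node $i$ at the point $B^i\rho$ of the circle $\mathbb R/\mathbb Z$. As in the rounding argument of [11], a uniformly random half-circle separates the ends of $e$ with probability $2\|f_e\rho\|$. Therefore $\sum_e\|f_e\rho\|\le mc(G)/2$, and the first claim follows from $\|u\|^2\le\|u\|/2$.

Now let $\chi\in\{0,\frac12\}^N$ indicate the two sides of a maximum cut, and set $\rho=0.3+\sum_i\chi_iB^{-i}$. Then $\rho\in[0.3,0.31]$. As $B$ is a multiple of 10, the number $B^i\rho$ lies in $[\chi_i,\chi_i+1/B]$ modulo 1. Each edge of the cut thus contributes at least $(\frac12-\frac1B)^2\ge\frac14-\frac1B$ to $\Phi(\rho)$. ■

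### 3.2 The polygon

Define the constants

$$Q=\sum_{e\in E}f_e^2,\qquad L=40Q^2,\qquad \kappa=\frac1{1000},$$

$$w=\frac{\kappa}{2Q},\qquad w'=\frac{2\kappa}{9L^2},\qquad \kappa'=\frac\kappa8+\frac{(2K-1)w}{4},$$

and note that $0<\kappa'<\kappa/7$. Let

$$v^1=(1.1,\,0.1),\quad v^2=(0.9,\,-0.1),\quad v^3=(-0.2,\,1.1),\quad v^4=(0.7,\,0.6),$$

$$v^5=(\kappa+\kappa',\ 1-\kappa+\kappa').$$

With $d=(1,1)$ and $d'=(-1,1)$, consider the three polygons

$$\begin{aligned}
P_1&=\operatorname{conv}\{0,v^1,\dots,v^5\},\\
P_2&=w\sum_{e\in E}\operatorname{conv}\{0,\ d+2f_ed',\ d-2f_ed'\},\\
P_3&=w'\operatorname{conv}\{0,\ 9(d+Ld'),\ d-3Ld'\},
\end{aligned}$$

where the sum is a Minkowski sum. Our instance of the membership problem is

$$P=\operatorname{conv}(P_1\cup P_2\cup P_3),\qquad \bar x=(\varepsilon,\varepsilon),\qquad \varepsilon=\frac1{4L}.$$

The polygon $P_2$ has at most $3|E|$ vertices, so an inequality description of $P$ can be computed in polynomial time. Note that $P$ contains $0$ and $e_1=(v^1+v^2)/2$. It also contains $(\frac12,\frac12)$, which lies in $\operatorname{conv}\{0,e_1,v^5\}$. Hence $\bar x\in P$.

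The three parts have different roles. The polygon $P_1$ narrowly misses $e_2$, and it forces any violated inequality to be close to a one-parameter family. The polygons $P_2$ and $P_3$ are tiny and round off the corner at the origin. In terms of the parameter $\rho$, the contribution of $P_2$ is a convex quadratic function minus a multiple of $\Phi(\rho)$. The contribution of $P_3$ is a concave quadratic function. The two quadratic terms cancel, and $v^5$ is placed so as to cancel the linear term that remains.

For $a\in\mathbb R^2$, we use the coordinates $r=r(a)=a_1-a_2$ and $y=y(a)=a_1+a_2$. Let $g=-h$. Then $g=\max\{g_1,g_2,g_3\}$, where

$$\begin{aligned}
g_1(a)&=\max\{0,-av^1,\dots,-av^5\},\\
g_2(a)&=w\sum_{e\in E}\big(2f_e|r|-y\big)^+,\\
g_3(a)&=w'\max\{0,\ 9(Lr-y),\ -3Lr-y\}.
\end{aligned}$$

Direct substitution shows that

$$g_1(a)=0\ \text{ if } y\ge\tfrac32|r|,\qquad\quad g_2(a),\,g_3(a)\le\kappa\ \text{ if } |r|,|y|\le1. \tag{6}$$

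For a translate $\Gamma$ and $\theta\in[0,1)$, define

$$y_\Gamma(\theta)=\min\{y(a): a\in\Gamma,\ g(a)\le\theta\},\qquad \Psi(\Gamma)=\int_0^1y_\Gamma(\theta)\,d\theta .$$

**Lemma 3.2** *The minimum above exists, and $F_\Gamma(\theta)=-\varepsilon\,y_\Gamma(\theta)$ for $\theta\in[0,1)$. Therefore $\bar x\notin clo(P)$ if and only if $\Psi(\Gamma)<0$ for some translate $\Gamma$.*

**Proof.** Every translate contains a vector with $0\le r<1$ and $L\le y<L+2$, and $g$ vanishes at this vector. Further, $(\frac12,\frac12)\in P$ implies $y(a)\ge-2g(a)$ for all $a$. The values of $y$ on $\Gamma$ differ by integers, so the minimum exists and is at most $2L$.

We have $F_\Gamma(\theta)=\sup_{a\in\Gamma}(\lfloor\theta-g(a)\rfloor-\varepsilon y(a))$. If $g(a)\le\theta$, then the floor is zero, and the best value of this kind is $-\varepsilon y_\Gamma(\theta)\ge-\frac12$. Otherwise the floor equals $-k$ for some $k\ge1$. In that case $g(a)<2k$ and $y(a)>-4k$, so the value is less than $-k+4\varepsilon k\le-\frac12$. The last claim follows from Theorem 2.1. ■

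### 3.3 Evaluating the violation

We call a vector $a^0=(-p,-q)$ *critical* if

$$q>0,\qquad \tfrac12q<p<\tfrac47q,\qquad g(a^0)<1 .$$

For a critical vector, let $\Gamma=a^0+\mathbb Z^2$ and define

$$\rho=q-p,\qquad \delta=1-p-q,\qquad \gamma=\kappa\rho-\kappa'(1-\delta).$$

With this notation, $-a^0v^5=q-\gamma$. For integers $k\ge0$, let

$$\eta_k=y(a^0)+k=\delta-1+k,\qquad T_k=\inf\{g(a):a\in\Gamma,\ y(a)\le\eta_k\}.$$

**Lemma 3.3** *If $a^0$ is critical, then $T_0=g(a^0)$, $\ T_1=\min\{g(a^0),\,g(a^0+e_1),\,g(a^0+e_2)\}$, and*

$$\Psi(\Gamma)=(T_0-q)+(T_1-p)+\sum_{k\ge2}T_k. \tag{7}$$

**Proof.** Let $a=a^0+(i,j)$ with $i,j\in\mathbb Z$. If $i\le-1$, then $g(a)\ge-ae_1=p-i>1$. If $i\ge0$ and $j\le-1$, then

$$g(a)\ge-av^3=0.2(i-p)+1.1(q-j)>1 .$$

Thus $g(a)\le1$ implies $i,j\ge0$. This gives the formulas for $T_0$ and $T_1$, and shows that $y_\Gamma(\theta)\ge\eta_0$. Hence, for all but finitely many $\theta\in[0,1)$,

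$$y_\Gamma(\theta)=\eta_0+|\{k\ge0:T_k>\theta\}| .$$

As $0\le T_k<1$ and $\eta_0=-p-q$, integration yields (7). ■

We next compute the last sum in (7).

**Lemma 3.4** *If $a^0$ is critical, $\frac14\le\rho\le\frac25$ and $|\delta|\le0.01$, then*

$$\Big|\sum_{k\ge2}T_k-\kappa\big(\rho-\tfrac18\big)+2w\Phi(\rho)\Big|\ \le\ \kappa|\delta|+\frac w{10}.$$

**Proof.** The vectors of $\Gamma$ have coordinates $(r,y)=(\rho+i,\ \delta-1+j)$, where $i$ and $j$ are integers of equal parity. For $k\ge2$, let $k'$ be the even and $k''$ the odd element of $\{k-1,k\}$. Let $a^k$ and $\tilde a^k$ be the vectors of $\Gamma$ with coordinates $(\rho,\eta_{k'})$ and $(\rho-1,\eta_{k''})$, respectively.

*Step 1: the contribution of $P_2$.* Let

$$X_k=g_2(a^k)=w\sum_e(2f_e\rho-\eta_{k'})^+ .$$

Consider $a\in\Gamma$ with $y\le\eta_k$. If $r=\rho$, then $y\le\eta_{k'}$. Otherwise $|r|\ge1-\rho\ge\rho+\frac15$ and $y\le\eta_{k'}+1$. In both cases $2f_e|r|-y\ge2f_e\rho-\eta_{k'}$ for all $e$. Therefore $T_k\ge X_k$.

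For $u\ge0$ with nearest integer $l$, we have

$$H(u):=\sum_{i\ge0}(2u-1-2i)^+=2ul-l^2=u^2-\|u\|^2 .$$

Each even number $k'\ge2$ arises from two values of $k$, so $\sum_{k\ge2}X_k=2w\sum_eH(f_e\rho-\delta/2)$. Between $f_e\rho$ and $f_e\rho-\delta/2$, the slope of $H$ lies in $[0,f_e]$. As $2wQ=\kappa$, we obtain

$$\Big|\sum_{k\ge2}X_k-\kappa\rho^2+2w\Phi(\rho)\Big|\ \le\ w|\delta|\sum_ef_e\ \le\ \kappa|\delta|. \tag{8}$$

*Step 2: the contribution of $P_3$.* For $\eta\ge0$, let

$$\varphi(\eta)=w'\big(\min\{9(L\rho-\eta),\ 3L(1-\rho)-\eta\}\big)^+ .$$

This function is nonincreasing, vanishes exactly for $\eta\ge L\rho$, and satisfies $\varphi(0)\le9w'L\rho\le\kappa/L$. Every vector in $\Gamma$ has $r\ge\rho$ or $r\le\rho-1$. Consequently,

$$g_3(a)\ge\varphi(\eta)\qquad\text{for all } a\in\Gamma \text{ with } y(a)\le\eta. \tag{9}$$

The first expression in the minimum exceeds the second by $L(12\rho-3)-8\eta$. This difference has its zero in $[0,L\rho]$, so

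$$\int_0^\infty\varphi(\eta)\,d\eta=w'L^2\Big(\frac{9\rho^2}{2}-\frac{(12\rho-3)^2}{16}\Big)=\kappa\big(\rho-\rho^2-\tfrac18\big). \tag{10}$$

*Step 3: combining the two.* By (6), $g_1(a^k)=0$ for all $k\ge2$. In addition, $g_3(a^k)\le9w'L\rho\le\kappa/L$. Hence

$$X_k\le T_k\le X_k+\kappa/L\qquad\text{for }2\le k\le Q .$$

If $k>Q$, then $\eta_k-1\ge2f_e$ for all $e$. Thus $X_k=0$, and $g_1$ and $g_2$ vanish at both $a^k$ and $\tilde a^k$. Using these two vectors for the upper bound and (9) for the lower bound, we get

$$\varphi(\eta_k)\le T_k\le\varphi(\eta_k-1)\qquad\text{for }k>Q. \tag{11}$$

By monotonicity of $\varphi$, the sum $\sum_{k>Q}T_k$ lies between $\int_0^\infty\varphi-(Q+1)\kappa/L$ and $\int_0^\infty\varphi$. Altogether,

$$\Big|\sum_{k\ge2}T_k-\sum_{k\ge2}X_k-\int_0^\infty\varphi\Big|\ \le\ \frac{2Q\kappa}{L}=\frac w{10}.$$

The lemma now follows from (8) and (10). ■

The next lemma shows that these are the only translates that can give a violated inequality.

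**Lemma 3.5** *If $\Psi(\Gamma)<0$, then $\Gamma$ contains a critical vector with $\frac14\le\rho\le\frac25$ and $|\delta|\le0.01$, and*

$$\Psi(\Gamma)\ \ge\ w\Big(\frac{2K-1}{4}-2\Phi(\rho)-\frac1{10}\Big). \tag{12}$$

**Proof.** Let $\Gamma=c+\mathbb Z^2$. For every $a\in\Gamma$,

$$y(a)=\lfloor\theta+a_1\rfloor+\lfloor\theta+a_2\rfloor+\big(\{\theta+c_1\}+\{\theta+c_2\}-2\theta\big).$$

The expression in parentheses does not depend on $a$, and its integral over $[0,1]$ is zero. Since $\Psi(\Gamma)<0$, there are therefore $\theta\in(0,1)$ and $a^0=(-p,-q)\in\Gamma$ with

$$g(a^0)\le\theta\qquad\text{and}\qquad\lfloor\theta-p\rfloor+\lfloor\theta-q\rfloor<0 .$$

As $e_1\in P$, we have $p\le\theta$, and hence $q>\theta$. It follows that $-a^0v^3<q$ and $-a^0v^4<q$. These two inequalities say that $p>q/2$ and $p<4q/7$, so $a^0$ is critical.

From $q-\gamma\le g(a^0)<1$ and $\gamma\le\kappa\rho<\kappa q/2$, we get $q<2$ and $\gamma<\kappa$. As $T_0\ge q-\gamma$ and $\Psi(\Gamma)<0$, equation (7) implies $T_1-p<\gamma$. Using $v^5$, then $v^3$, and then $v^1$ and $v^2$, we have

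$$\begin{aligned}
g(a^0)-p&\ \ge\ \rho-\gamma\ >\ \gamma,\\
g(a^0+e_1)-p&\ \ge\ 0.2+1.1q-1.2p\ >\ \gamma,\\
g(a^0+e_2)-p&\ \ge\ |\delta|/10 .
\end{aligned}$$

Thus $T_1=g(a^0+e_2)$ and $|\delta|<10\gamma<0.01$. Since $a^0$ is critical, $\frac3{11}<\frac{\rho}{1-\delta}<\frac13$, and so $\frac14\le\rho\le\frac25$.

Finally, we apply (7) and Lemma 3.4, together with $\gamma\le\kappa\rho-\kappa'+\kappa|\delta|$:

$$\Psi(\Gamma)\ \ge\ \kappa'-\frac\kappa8-2w\Phi(\rho)-\frac w{10}+\Big(\frac1{10}-2\kappa\Big)|\delta| .$$

The last term is nonnegative, and (12) follows from the definition of $\kappa'$. ■

### 3.4 Hardness of the membership problem

**Theorem 3.6** *Given a rational polygon $P$ and a rational point $\bar x\in P$, it is coNP-hard to decide whether $\bar x\in clo(P)$. This holds even if $P\subseteq[-0.2,1.1]^2$ and $P\cap\mathbb Z^2=\{0,e_1\}$.*

**Proof.** We show that the instance of Section 3.2 has $\bar x\notin clo(P)$ if and only if $mc(G)\ge K$.

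Assume $\bar x\notin clo(P)$. By Lemmas 3.2 and 3.5, the right-hand side of (12) is negative for some $\rho$. Then $\Phi(\rho)>(K-1)/4$, and Lemma 3.1 gives $mc(G)\ge K$.

For the converse, first take any $\rho\in[0.3,0.31]$. Let $p=(1-\rho)/2$, $q=(1+\rho)/2$ and $a^0=(-p,-q)$. Then $\delta=0$, and $\gamma=\kappa\rho-\kappa'$ lies in $(0,\kappa)$. We have $q\ge0.65$ and

$$-a^0v^2\le-a^0v^1\le0.45,\qquad -a^0v^3\le q-0.0035,\qquad -a^0v^4\le q-0.015 .$$

Together with (6), this shows that $g(a^0)=-a^0v^5=q-\gamma$. In particular, $a^0$ is critical. Next, $a^0+e_2=(-p,p)$, and $x_1-x_2\le1$ holds on $P_1$. Using (6) again, we get $T_1\le g(a^0+e_2)\le p$. By (7) and Lemma 3.4,

$$\Psi(a^0+\mathbb Z^2)\ \le\ -\gamma+\kappa\big(\rho-\tfrac18\big)-2w\Phi(\rho)+\frac w{10}\ =\ w\Big(\frac{2K-1}4-2\Phi(\rho)+\frac1{10}\Big).$$

If $mc(G)\ge K$, then by Lemma 3.1 we can choose $\rho$ with $\Phi(\rho)\ge K/4-0.01$. The last expression is then at most $-0.13w$, and $\bar x\notin clo(P)$ by Lemma 3.2.

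It remains to check the two additional properties. Applying (6) to $\pm e_1$ and $\pm e_2$ shows that $P_2,P_3\subseteq[-\kappa,\kappa]^2$, so $P\subseteq[-0.2,1.1]^2$. The inequality $px_1+qx_2\le q-\gamma$ found above is valid for $P$, and it excludes $(0,1)$ and $(1,1)$. ■

### 3.5 Bounding the number of terms from below

The same construction, applied to a graph with one edge, shows that the number of terms has to depend on the data.

**Theorem 3.7** *For every $N\ge2$, there are a rational polygon $P$ with at most ten edges and a point $\bar x\in P\setminus clo(P)$, both of size $O(N)$, such that every mixing inequality violated by $\bar x$ has more than $(100^N-100)^2/5184-2$ terms.*

**Proof.** Let $E$ consist of the edge $\{1,N\}$, and let $K=1$. Then $Q=(100^N-100)^2$, and $P$ is the convex hull of ten points of size $O(N)$. By the proof of Theorem 3.6, $\bar x\notin clo(P)$.

Suppose that $\bar x$ violates a $t$-term mixing inequality. By Theorem 2.1, some translate $\Gamma$ has a subset $C$ with $|C|\le t+1$ and $V(C)>0$. Lemma 3.5 applies to $\Gamma$. As $\Phi\le\frac14$, it gives $\Psi(\Gamma)>-w$. Therefore

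$$\int_0^1(F_\Gamma-F_C)\,d\theta\ <\ \varepsilon w, \tag{13}$$

and the integrand is nonnegative.

Consider the function $\varphi$ from the proof of Lemma 3.4. Its slope on $(0,L\rho)$ lies between $-9w'$ and $-w'$. Thus $\theta_0=\varphi(L/8)$ satisfies $w'L/8\le\theta_0\le\kappa/L$. For $\theta\in[0,\theta_0]$, let $\eta(\theta)\in[L/8,L\rho]$ be the solution of $\varphi(\eta)=\theta$. This function decreases at a rate of at least $1/(9w')$. By (9) and (11),

$$\eta(\theta)\le y_\Gamma(\theta)\le\eta(\theta)+2\qquad\text{for }0<\theta<\theta_0 .$$

Each vector of $C$ causes at most one jump of $F_C$ in $(0,1)$. Hence $(0,\theta_0)$ splits into at most $t+2$ intervals on which $F_C$ is constant. On such an interval $(\theta',\theta'')$, the constant is at most $-\varepsilon\eta(\theta')$, because $F_C\le F_\Gamma=-\varepsilon y_\Gamma$. On this interval we therefore have

$$F_\Gamma(\theta)-F_C(\theta)\ \ge\ \varepsilon\Big(\frac{\theta-\theta'}{9w'}-2\Big).$$

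The squared lengths of the intervals add up to at least $\theta_0^2/(t+2)$. Integrating and using (13), we obtain

$$w\ >\ \frac{\theta_0^2}{18w'(t+2)}-2\theta_0\ \ge\ \frac{Qw}{2592\,(t+2)}-w .$$

It follows that $t+2>Q/5184$. ■

These polygons have integral descriptions with entries of magnitude $\Delta\le2^{O(N)}$. So $\Delta^{\Omega(1)}$ terms are needed, and in the plane the bound in [7] is tight up to the constant in the exponent.

## 4 Mixing closure in fixed dimension

In this section $n$ is fixed, and $P\subseteq\mathbb R^n$ is again an arbitrary nonempty rational polyhedron. In polynomial time one can find finite sets $X\subseteq\mathbb Q^n$ and $R\subseteq\mathbb Z^n$ with $P=\operatorname{conv}(X)+\operatorname{cone}(R)$, together with a common denominator $D_X$ of the points in $X$. A condition $\xi\le h(a)$ is then equivalent to the linear system

$$\xi\le ax\quad(x\in X),\qquad au\ge0\quad(u\in R). \tag{14}$$

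### 4.1 Short certificates of violation

By Theorem 3.7, we cannot use a good mixing matrix as a certificate. We show that the translate can be used instead.

**Lemma 4.1** *If $\bar x\in P\setminus clo(P)$, then $V(c+\mathbb Z^n)>0$ for a rational vector $c$ whose size is bounded by a polynomial in the size of $(A,b)$.*

**Proof.** By Theorem 2.1, there are $\bar c\in[0,1]^n$ and a finite set $\Pi\subseteq\mathbb Z^n$ such that $V(\bar c+\Pi)>0$ and $h$ is finite on $\bar c+\Pi$. Let $U\subseteq\mathbb Z^n$ consist of the unit vectors, the vectors in $R$, and the vectors $D_X(x-x')$ for $x,x'\in X$. The polytope

$$W=\{c\in\mathbb R^n:\ \lfloor\bar cu\rfloor\le cu\le\lceil\bar cu\rceil\ \text{ for all }u\in U\}$$

contains $\bar c$, and its vertices have polynomial size. For $c\in W$, $u\in U$ and $\pi\in\Pi$, the inequality $(\bar c+\pi)u\ge0$ implies $(c+\pi)u\ge0$, as $\pi u$ is an integer. So a point of $X$ that minimizes $(\bar c+\pi)x$ over $P$ also minimizes $(c+\pi)x$ over $P$. It follows that $h(c+\pi)$ is an affine function of $c$ on $W$.

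For real numbers $h_\pi$ and $\xi_\pi$, $\pi\in\Pi$, we have

$$\int_0^1\max_\pi\big(\lfloor h_\pi+\theta\rfloor-\xi_\pi\big)\,d\theta=\int_0^1\max_\pi\big(h_\pi-\lfloor\xi_\pi+\theta\rfloor\big)\,d\theta .$$

Indeed, both sides equal the integral of $\max_\pi(\lfloor h_\pi+\theta\rfloor-\lfloor\xi_\pi+\theta'\rfloor)$ over $(\theta,\theta')\in[0,1]^2$. To see this, integrate out one variable, using $\int_0^1\lfloor u+\theta\rfloor d\theta=u$ and the fact that the floor commutes with maxima, minima and integer shifts. Consequently,

$$V(c+\Pi)=\int_0^1\max_{\pi\in\Pi}\big(h(c+\pi)-\lfloor\pi\bar x+\theta\rfloor\big)\,d\theta-c\bar x .$$

This is a convex function of $c$ on $W$, so it is positive at some vertex $c$ of $W$. Finally, $V(c+\mathbb Z^n)\ge V(c+\Pi)$. ■

**Lemma 4.2** *Given $P$ and rational vectors $\bar x\in P$ and $c$, one can decide in polynomial time whether $V(c+\mathbb Z^n)>0$.*

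**Proof.** Let $\Gamma=c+\mathbb Z^n$, and let $D$ be the product of $D_X$ and common denominators of $c$ and $\bar x$. For $a\in\Gamma$, the number $a\bar x$ is a multiple of $1/D$, and so is $h(a)$ if it is finite. Thus $F_\Gamma$ is constant on each interval $[i/D,(i+1)/D)$, where its value is

$$F_i=\max\{k-(c+\pi)\bar x\ :\ k-i/D\le h(c+\pi),\ (\pi,k)\in\mathbb Z^{n+1}\}. \tag{15}$$

By (14), this is an integer linear program. Its value is less than 1, and is $-\infty$ if it is infeasible. By result 1 of Section 1.1, we can restrict $(\pi,k)$ to a box of polynomial size without changing any $F_i$ with $0\le i<D$. The set

$$Y=\{(i,j)\in\mathbb Z^2:\ 0\le i<D,\ -D<j\le DF_i\}$$

is therefore a projection of the set of integer points $(i,j,\pi,k)$ of a rational polytope in $\mathbb R^{n+3}$. By result 2, we can compute $|Y|$ in polynomial time. Moreover,

$$\frac{|Y|}{D^2}-1=\int_0^1\max\{F_\Gamma(\theta),-1\}\,d\theta .$$

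If $F_\Gamma$ is positive somewhere on $[0,1)$, then it exceeds $-1$ on all of $[0,1)$, and the last integral equals $V(\Gamma)$. Otherwise both quantities are nonpositive. Hence $V(\Gamma)>0$ if and only if $|Y|>D^2$. ■

**Theorem 4.3** *Let $n\ge2$ be fixed. Given a rational polyhedron $P\subseteq\mathbb R^n$ with all variables integer and a rational point $\bar x$, it is coNP-complete to decide whether $\bar x\in clo(P)$.*

**Proof.** One can check directly whether $\bar x\in P$. If $\bar x\in P\setminus clo(P)$, then the vector $c$ of Lemma 4.1 certifies this by Theorem 2.1, and Lemma 4.2 verifies the certificate. So the problem is in coNP.

Hardness for $n=2$ is Theorem 3.6. For $n>2$, replace the polygon by $P\times\{0\}^{n-2}$ and pad $\bar x$ with zeros. Then $h(a)$ and $a\bar x$ depend only on $(a_1,a_2)$, and by Theorem 2.1 the answer is unchanged. ■

**Corollary 4.4** *Unless P = NP, no polynomial-time algorithm optimizes a given linear function over the mixing closure of a given rational polygon.*

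**Proof.** By Theorem 3.6 and result 4 of Section 1.1, it suffices to show that $clo(P)$ is described by inequalities of polynomial size.

Let $\bar x\in P\setminus clo(P)$, and take $c$ from Lemma 4.1. Let $D$ be the product of $D_X$ and a common denominator of $c$. Formula (15) also holds for this $D$, whose size is bounded independently of $\bar x$. By result 1, the programs (15) have optimal solutions $(\pi^i,k_i)$ of size polynomial in that of $(A,b)$. The inequality

$$\sum_{i=0}^{D-1}(c+\pi^i)x\ \ge\ \sum_{i=0}^{D-1}k_i$$

then has polynomial size and is violated by $\bar x$. If $V$ is formed with any point of $P$ that violates this inequality, then $V(c+\mathbb Z^n)>0$. So the inequality is valid for $clo(P)$. ■

### 4.2 Separating inequalities with large violation

In the instances of Section 3, all violations are extremely small. Our last result shows that large violations are easy to detect.

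**Theorem 4.5** *Let $n$ and $t$ be fixed. There is a polynomial-time algorithm which, given a rational polyhedron $P\subseteq\mathbb R^n$ with all variables integer and a rational point $\bar x\in P$, either finds a violated mixing inequality with at most $t$ terms, or correctly reports that no mixing inequality has violation greater than $1/(2t)$.*

**Proof.** Consider the problem

$$\text{Maximize}\quad \frac1t\sum_{i=0}^{t-1}\big(k_i-(c+\pi^i)\bar x\big)-\tau$$

subject to

$$k_i-\tau-\frac it\le h(c+\pi^i),\qquad(\pi^i,k_i)\in\mathbb Z^{n+1}\qquad(i=0,\dots,t-1),$$

$$c\in[0,1]^n,\qquad 0\le\tau\le1/t .$$

By (14), this is a mixed-integer linear program with $(n+1)t$ integer variables, so it can be solved in polynomial time. It is feasible, and its objective is at most 1 because $\bar x\in P$.

Assume that the optimal value is positive, and let $C=\{c+\pi^0,\dots,c+\pi^{t-1}\}$. As $F_C$ is nondecreasing, (4) shows that $V(C)$ is at least the optimal value. The proof of Theorem 2.1(b) then produces a violated mixing inequality with at most $t$ terms. This requires solving $t$ linear programs and examining at most $2^t$ subsets.

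Conversely, assume that some mixing inequality has violation greater than $1/(2t)$. By Theorem 2.1(a), $V(\Gamma)>1/(2t)$ for some translate $\Gamma$. The average of

$$\frac1t\sum_{i=0}^{t-1}F_\Gamma(\tau+i/t)-\tau$$

over $\tau\in[0,1/t]$ equals $V(\Gamma)-1/(2t)>0$. Hence the optimal value is positive. ■
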